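# Bit-Optimal Private Range Counting over IoT Data with Broadcast Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Range counts over data held by $k$ IoT nodes are usually estimated from samples, and every sample costs a full data word. This paper shows that the word length need not be paid per sample when the base station can broadcast feedback. Consider $n$ records in $\{1,\dots,U\}$, additive error $\alpha n$ and confidence $\delta$, and put $\lambda=\ln\frac{2}{1-\delta}$ and $h=\sqrt{k\min\{k,\lambda\}}$. For $\alpha\le 1/8$, $\delta\ge 2/3$, $U\ge1/\alpha$ and $n$ at least a constant times $h/\alpha$, the optimal expected communication is $\Theta\big(k+h/\alpha+\alpha^{-1}\log(2+\alpha U)\big)$ bits, and an unbiased estimator attains it. The same statement, with $\lambda$ increased by $\ln(2+1/(\alpha\sqrt k))$, holds when all ranges must be accurate at once. Without feedback, a logarithmic factor on $h/\alpha$ is unavoidable when $k\le h/(400\alpha)$. Finally, for a trusted network and $\lambda\le4k$, one released answer attains the optimal communication and the optimal pure differential privacy budget together, up to constant factors.**

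***Index Terms*—Range counting, Communication complexity, Differential privacy**

## I. Introduction

Many services in the Internet of Things (IoT) ask how many readings fall in a given range. The readings are spread over devices for which transmission is expensive, and they may be sensitive. A data broker therefore collects a small summary once and later sells approximate, perturbed counts computed from it.

Cai and He [1] proposed the RankCounting estimator for this task. Each of $k$ nodes samples its records with probability $p$ and sends the samples with their local ranks. Their main result (Theorems 3.1–3.3 of [1]) is that the estimate is unbiased with variance at most $8k/p^2$. Hence $\sqrt{8k}/(\alpha\sqrt{1-\delta})$ samples give error $\alpha n$ with confidence $\delta$. Two challenges remain.

The first challenge is the true communication cost. Sampling protocols [1], [2] send $O(\sqrt k/\alpha)$ *words* at constant confidence. The lower bound of Woodruff and Zhang [3], which allows interaction and broadcast, is $\Omega(\sqrt k/\alpha)$ *bits* for $k\le1/\alpha^2$. The general results of Huang and Yi [4] also leave logarithmic gaps. To our knowledge, it has not been determined whether each sample must cost a word, or whether accuracy on all ranges at once costs more than accuracy on one.

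The second challenge is privacy. The analysis in [1] calibrates noise to an expected sensitivity. It also applies amplification by sampling to ranks, which depend on the unsampled records. That argument does not establish differential privacy.

We address both challenges with an estimator called CutCounting. The nodes draw samples but do not upload them. Guided by the base station, they cut the samples into globally sorted blocks, discard a random half of each block, and repeat with blocks eight times smaller. Both the added variance and the number of comparison bits form geometric series, and only $O(1/\alpha)$ block boundaries are computed in expectation.

Our contributions are listed below. They assume $\alpha\le1/8$, $\delta\ge2/3$, $U\ge1/\alpha$ and sufficiently large $n$, as specified in each theorem.

- CutCounting is unbiased, has variance below $2.5k/p^2$, and uses $O\big(k+np+\frac{np}{\sqrt k}\log(2+\frac{U\sqrt k}{np})\big)$ expected bits, including feedback (Theorem 3.3).
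- We determine the bit complexity of range counting with broadcast feedback up to a constant factor, jointly in $k,\alpha,\delta$ and $U$. We do so both for each range and for all ranges at once (Theorems 3.4 and 4.2).
- We determine the complexity without feedback when $k$ is not too large, and so show that the saving requires feedback (Theorem 4.3).
- We prove pure differential privacy against the consumers. For one answer and $1-\delta\ge2e^{-4k}$, the budget is within a factor 32 of the optimum, at optimal communication (Theorem 3.5 and Corollary 3.6).

The table compares the bounds for fixed $\delta$ and $k\le c/\alpha^2$, where $c$ is a small constant.

| Setting | Bits |
|---|---|
| Samples with ranks [1], [2] | $O\big(\frac{\sqrt k}{\alpha}\log(nU)\big)$ |
| Lower bound with broadcast [3] | $\Omega\big(\frac{\sqrt k}{\alpha}\big)$ |
| This paper, no feedback | $\Theta\big(\frac{\sqrt k}{\alpha}\log(2+\alpha U\sqrt k)\big)$ |
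| This paper, feedback | $\Theta\big(\frac{\sqrt k}{\alpha}+\frac1\alpha\log(2+\alpha U)\big)$ |
| This paper, feedback, all ranges | $\Theta\big(\frac1\alpha\sqrt{k\min\{k,\ln\frac1{\alpha\sqrt k}\}}+\frac1\alpha\log(2+\alpha U)\big)$ |

Section II fixes the models and the problem. Section III presents the estimator and its privacy analysis, and Section IV proves the lower bounds. Section V reviews earlier work, and Section VI concludes.

## II. Problem Formulation

This section describes the network and the adversary, recalls differential privacy, and states the problem.

### A. System Model

Node $i\in\{1,\dots,k\}$ holds a multiset $D_i$ of values in $\{1,\dots,U\}$. Their union $D$ has size $n$. As in [1], $n$ is a public parameter and every node is linked directly to the base station.

Unlike the algorithm of [1], ours uses several rounds of feedback. The base station can broadcast, and a broadcast bit is counted once. Rebroadcasting all messages at most doubles the cost, so we assume that every party hears every message. The messages so far determine who speaks next, and silence carries no information. This is the blackboard model of [3].

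The *cost* of a protocol is its expected number of bits on the worst input. A protocol is *one-round* if each node sends one self-delimiting message without hearing anything. Ranges are revealed after collection and answered without further communication. Our algorithms use only private coins. Our lower bounds allow shared coins and count only the bits sent by nodes.

*Definition 2.1:* **Range Counting.** For $1\le l\le u\le U$, let $\gamma(l,u)$ be the number of records of $D$ in $[l,u]$.

*Definition 2.2:* **$(\alpha,\delta)$-Range Counting.** An estimate $\hat\gamma(l,u)$ is *accurate* if $|\hat\gamma(l,u)-\gamma(l,u)|\le\alpha n$. A protocol is an $(\alpha,\delta)$-range counting if, for every input and every range, the estimate is accurate with probability at least $\delta$. It is *uniform* if, for every input, all estimates are accurate together with probability at least $\delta$.

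Throughout, $0<\alpha\le1/8$ and $2/3\le\delta<1$. The lower bounds also assume $U\ge1/\alpha$. We write $\log$ for $\log_2$ and set
$$\beta=1-\delta,\qquad \lambda=\ln\frac2\beta,\qquad \Lambda=\lambda+\ln\Big(2+\frac1{\alpha\sqrt k}\Big),$$
$$h_x=\sqrt{k\min\{k,x\}},\qquad \psi(T)=T\log(2+U/T),\qquad\psi(0)=0.$$
The function $\psi$ is increasing and concave, and $\psi(2^{-i}T)\le(i+1)2^{-i}\psi(T)$ for $i\ge0$. All hidden constants are absolute.

### B. Adversary Model

The adversaries are data consumers with arbitrary background knowledge. They see only the released answers. The nodes, the base station and the broker are trusted, and their coins and messages are hidden from consumers. No privacy is claimed between nodes.

### C. Differential Privacy

Two inputs are neighbors if they differ by inserting, deleting or changing one record at one node. The parameters of the mechanism are held fixed.

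*Definition 2.3:* **$\epsilon$-Differential Privacy [5].** A mechanism $G$ is $\epsilon$-DP if $\Pr[G(D)\in O]\le e^\epsilon\Pr[G(D')\in O]$ for all neighbors $D,D'$ and all events $O$.

**Laplace Mechanism [5].** The variable $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Suppose each of $Q$ adaptively chosen queries changes by at most $\Delta$ between neighbors. Adding independent $\mathrm{Lap}(b)$ noise to each is then $(Q\Delta/b)$-DP.

### D. Problem Definition

**Input:** The distributed data $D_1,\dots,D_k$, the parameters $\alpha,\delta$ and, after collection, a range $[l,u]$.

**Output:** An $(\alpha,\delta)$-range counting with the least cost and, when it is released to a consumer, the least privacy budget.

## III. $(\alpha,\delta)$-Differentially Private Range Counting

Section III-A constructs the estimator and bounds its error and cost. Section III-B perturbs it.

### A. Cut Based $(\alpha,\delta)$-Range Counting

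We regard the base station as party $0$. A *pool* consists of one sorted list of points per party, with values in $\{0,\dots,U+1\}$ and public list lengths. Points are ordered by value, then by party, then by list position.

A *cut at rank $r$* specifies how many of the $r$ smallest points each party holds. It also specifies a value $v\in\{0,\dots,U+1\}$ such that these points have values at most $v$ and all others have values at least $v$. The cut is *tight* if $v$ is the value of the $r$th point.

The first lemma computes a cut while paying for the word length only once. It is a distributed form of multikey selection [6]. Let $\phi(N)=\min\{N,\sqrt{kN}\}$.

*Lemma 3.1:* Suppose cuts at ranks $r^-<r^+$ with values $v^-,v^+$ are public. Let $N=r^+-r^-$ and $L=\lceil\log(v^+-v^-+1)\rceil$. For any $r\in(r^-,r^+]$, the tight cut at rank $r$ can be made public, without error, using $O(L+\phi(N))$ expected bits.

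*Proof.* Write the value of each point between the two cuts, minus $v^-$, as an $L$-bit string. We maintain a set of *candidates*, initially these $N$ points, and a public prefix, initially empty. The candidates have consecutive ranks, include the $r$th point and share the prefix. Within each list they form a publicly known segment.

While the prefix is shorter than $L$, let $M$ be the number of candidates, put $d=\lceil\phi(M)+L/\log(2N)\rceil$, and perform the following step.

1) The base station names a uniformly random candidate. Its owner announces the next $d$ bits of that candidate, or all remaining bits if fewer are left.
2) Each party with $M_i\ge1$ candidates reports how many of them are smaller, and how many are equal, on these bit positions.
3) The candidates are replaced by the class (smaller, equal or larger) that contains rank $r$. If it is the equal class, the prefix is extended by the announced bits.

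When the prefix has length $L$, all candidates have the same known value. The tie-breaking rule then determines the cut.

A step costs at most $\lceil\log M\rceil+d+\sum_i2\lceil\log(M_i+1)\rceil$ bits. This is $O(d)$, because $\sum_i\sqrt{M_i}\le\min\{M,\sqrt{(k+1)M}\}$.

Call a step *good* if it extends the prefix or leaves at most $3M/4$ candidates. With probability at least $1/2$, the named candidate has at most $3M/4$ candidates on each side, and then the step is good. Since $d$ is fixed before the step, the expected sum of $d$ over all steps is at most twice its expected sum over good steps.

The steps that extend the prefix have total $d$ at most $L+\max d=O(L+\phi(N))$, and there are $O(\log(2N))$ of them. The $i$th of the other good steps has $M\le(3/4)^{i-1}N$, so there are $O(\log(2N))$ of these as well. Since $\phi(3x/4)\le\sqrt{3/4}\,\phi(x)$, their total $d$ is $O(\phi(N)+L)$. □

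**The CutCounting Estimator.** The parameters are an integer $s\ge1$ and a real $h\in[k^{1/3},k]$. Define
$$J=\lfloor\log_4(k/h)\rfloor,\qquad B_J=\lfloor h/2^J\rfloor,\qquad B_j=8^{J-j}B_J\quad(0\le j\le J).$$
Since $2^J\le\sqrt{k/h}\le h$, we have $B_J\ge1$ and
$$h/2<2^JB_J\le h,\qquad k/8<B_0\le k.\tag{1}$$

*Stage 1.* Node $i$ sorts $D_i$ and draws $\xi_i$ uniformly from $\{0,\dots,s-1\}$. It puts its $r$th record into the pool whenever $s$ divides $r+\xi_i$. It announces only the number of these samples, in unary.

*Stage 2.* For the levels $j=0,\dots,J$, do the following.

1) *Shift.* The base station announces a uniform $\theta_j\in\{0,\dots,B_j-1\}$ and puts $\theta_j$ dummy points of value $0$ at the front of its list. It appends fewer than $B_j$ dummies of value $U+1$, so that $B_j$ divides the pool size.
2) *Cut.* The parties compute the tight cuts at all positive multiples of $B_j$. These divide the pool into *blocks* of $B_j$ points.
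3) *Thin.* If $j<J$, the base station picks a uniformly random half of each block, independently, and announces it with $B_j$ bits. Points are named by party and list position. The other half is discarded.

For $t\in\{0,\dots,U\}$, let $z(t)$ be the number of level-$J$ cuts with value at most $t$, and put
$$\hat a(t)=2^J\Big(B_Jz(t)+\frac{B_J-1}2\Big)-\sum_{j=0}^J2^j\theta_j.$$
Stage 2 is run twice, independently, on the pool from Stage 1, giving $\hat a$ and $\hat a'$. The estimator is
$$\hat\gamma(l,u)=s\big(\hat a(u)-\hat a'(l-1)\big).$$

For the analysis, let $c_i(t)$ count the records of $D_i$ with value at most $t$. Let $a_j(t)$ count the pool points with value at most $t$ just before the shift at level $j$. Thus $a_0(t)=\sum_i\lfloor(c_i(t)+\xi_i)/s\rfloor$. The random shifts act as a subtractive dither [7], as the next lemma shows.

*Lemma 3.2:* For each fixed $t$,
$$\hat a(t)-a_0(t)=\sum_{j=0}^J2^jE_j(t),$$
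where the $E_j(t)$ have mean zero and are independent of each other and of Stage 1. Their laws depend on neither the data nor $t$. For $j<J$, $\mathbf E\,e^{xE_j(t)}\le e^{x^2B_j/4}$ for all real $x$. Moreover, $|E_J(t)|\le B_J/2$ and $\mathbf{Var}\,E_J(t)\le B_J^2/12$.

*Proof.* We omit $t$. Put $E_j=2a_{j+1}-a_j-\theta_j$ for $j<J$, and $E_J=B_Jz+(B_J-1)/2-a_J-\theta_J$. The identity follows by telescoping.

Condition on everything before level $j$, and write $a_j+\theta_j=gB_j+\rho$ with $0\le\rho<B_j$. Then $\rho$ is uniform. If $j=J$, then $z=g$ and $E_J=(B_J-1)/2-\rho$, which gives the claims about $E_J$.

If $j<J$, mark each point $+1$ if it is kept and $-1$ otherwise. Then $E_j$ is the sum of the first $a_j+\theta_j$ marks. Complete blocks sum to zero. So $E_j$ is the sum of the first $\rho$ entries of a uniformly random balanced sign sequence of length $B_j$, which is independent of $\rho$. It also equals minus the sum of the last $B_j-\rho$ entries.

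The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [8, Theorem 4]. Hence
$$\mathbf E[e^{xE_j}\mid\rho]\le(\cosh x)^{\min\{\rho,B_j-\rho\}}\le e^{x^2B_j/4}.$$
In both cases the conditional law of $E_j$ is symmetric and does not depend on the conditioning. This proves the remaining claims. □

*Theorem 3.3:* For every range, $\hat\gamma(l,u)$ is unbiased, has variance at most $(9k/4+h^2/6)s^2$, and satisfies
$$\Pr\big[|\hat\gamma(l,u)-\gamma(l,u)|>(h+x\sqrt k)s\big]\le2e^{-2x^2/9}\qquad(x\ge0).\tag{2}$$
The protocol has cost $O\big(k+n/s+\psi(n/(sh))\big)$ and takes $O(\log^2(2k+n/s))$ rounds in expectation.

*Proof.*

**Part 1: Error.** Let $\gamma_i$ and $Y_i$ be the numbers of records and of samples of node $i$ in $[l,u]$. These records are consecutive in the sorted $D_i$. So $Y_i$ is $\lfloor\gamma_i/s\rfloor$ plus a Bernoulli variable whose mean is the fractional part of $\gamma_i/s$. By Lemma 3.2,
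$$\hat\gamma(l,u)=s\Big(\sum_{i=1}^kY_i+W\Big),\tag{3}$$
where $Y_1,\dots,Y_k,W$ are independent, $\mathbf EW=0$, and the law of $W$ depends only on $k$ and $h$. This proves unbiasedness.

By (1), the two level-$J$ terms of $W$ together have absolute value at most $h$ and variance at most $h^2/6$. The other terms of $W$, together with $\sum_i(Y_i-\gamma_i/s)$, have moment generating function at most $e^{x^2\sigma^2/2}$, where
$$\sigma^2=\frac k4+2\sum_{j<J}4^j\frac{B_j}2=\frac k4+\sum_{j<J}2^{-j}B_0\le\frac{9k}4.$$
Here $k/4$ comes from Hoeffding's lemma for the $Y_i$. The variance bound follows, and Chernoff's method gives (2).

**Part 2: Cost.** Let $S_j$ be the number of non-dummy points at level $j$. Then $\mathbf ES_j=n/(2^js)$ and $S_0\le n/s+k$. Each shift adds fewer than $2B_j$ points, so the pool size after the shift satisfies
$$N_j\le2^{-j}\Big(S_0+2\sum_{i\le j}2^iB_i\Big)\le2^{-j}(n/s+4k).\tag{4}$$
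Hence Stage 1, the shifts and the thinning cost $O(n/s+k)$ in total.

The cuts are computed in *passes*. A pass with spacing $B$ finds the tight cuts at the multiples of $B$. A target rank occupied by a dummy needs no communication, because the dummies are public. Every other target will lie between two consecutive known cuts at most $4B$ ranks apart, and we apply Lemma 3.1 to those cuts.

- At level $0$, start from the trivial cuts at ranks $0$ and $N_0$, with values $0$ and $U+1$. Use the spacings $2^iB_0\le N_0$, $i\ge0$, in decreasing order.
- At level $j\ge1$, use one pass with spacing $B_j$. The block boundaries of level $j-1$ remain cuts after their counts are publicly updated. They enclose all non-dummy points and are $B_{j-1}/2=4B_j$ ranks apart.

Suppose a pass applies Lemma 3.1 $T$ times. Each gap between known cuts contains at most four targets, so the differences $v^+-v^-$ sum to at most $4(U+1)$. By concavity of the logarithm, the lengths $L$ sum to $O(\psi(T))$. By concavity of $\psi$, the expected cost of the pass is
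$$O\big(\phi(B)\,\mathbf ET+\psi(\mathbf ET)\big).\tag{5}$$

For spacing $B_j$, the shift puts each non-dummy point on a target with probability $1/B_j$. So $\mathbf ET=n/(2^jsB_j)$, and $\phi(B)\mathbf ET\le2^{-j}n/s$.

For spacing $B=2^iB_0$ with $i\ge1$, we have $T=\lfloor(\theta_0+S_0)/B\rfloor\le2S_0/B$, because $T>0$ forces $S_0>\theta_0$. So $\phi(B)\mathbf ET\le2(n/s)\sqrt{k/B}=O(2^{-i/2}n/s)$ by (1).

Thus the first terms of (5) sum to $O(n/s)$. The same bounds on $\mathbf ET$ and (1) show that the pass $i$ places before the last has $\mathbf ET\le4\cdot2^{-i}n/(sh)$. The second terms therefore sum to $O(\psi(n/(sh)))$.

Finally, let $\bar N=n/s+4k$. There are $O(\log\bar N)$ passes, each with at most $\bar N$ selections that run in parallel. A selection needs $O(\log\bar N)$ good steps, and each step is good with conditional probability at least $1/2$. Chernoff and union bounds give $O(\log\bar N)$ expected rounds per pass. □

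To compare with RankCounting, take $s=\lfloor1/p\rfloor$ and $h=\sqrt k$. The variance is at most $\frac{29}{12}k/p^2$, and the word length multiplies $np/\sqrt k$ instead of $np$. We next tune the parameters to $(\alpha,\delta)$.

*Theorem 3.4:* There is an absolute constant $C_0\ge4$ for which the following hold.

1) If $n\ge4h_\lambda/\alpha$, then CutCounting with $h=h_\lambda$ and $s=\lfloor\alpha n/(4h)\rfloor$ is an $(\alpha,\delta)$-range counting.
2) If $n\ge C_0h_\Lambda/\alpha$, then CutCounting with $h=h_\Lambda$ and $s=\lfloor\alpha n/(C_0h)\rfloor$ is a uniform $(\alpha,\delta)$-range counting.

In both cases the cost is $O\big(k+h/\alpha+\alpha^{-1}\log(2+\alpha U)\big)$.

*Proof.* The cost follows from Theorem 3.3, since $n/s=O(h/\alpha)$. If $h=k$, then $J=0$, and by (3) every error is at most $2ks\le\alpha n$ with certainty. Assume now that $h<k$. The first claim follows from (2) with $x=3\sqrt\lambda$.

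For the second claim, $h=\sqrt{k\Lambda}$. Put $\mu=\lambda+\ln(2+n/(sk))$. We bound the errors of the two stages for all $t$ together.

**Part 1: Stage 1.** Let $c(t)=\sum_ic_i(t)$ and $e_i(t)=\lfloor(c_i(t)+\xi_i)/s\rfloor-c_i(t)/s$. The processes $e_i$ are independent and centered. Group the values $t$ into at most $1+n/(sk)$ windows according to $\lfloor c(t)/(sk)\rfloor$. Fix a window, and let $Z=\max_t|\sum_ie_i(t)|$ over it.

The function $\tau(t)=a_0(t)+c(t)/s$ is nondecreasing and grows by at most $3k$ within the window. For $t<t'$ we have $|e_i(t')-e_i(t)|<1$, and so
$$\sum_i(e_i(t')-e_i(t))^2\le\sum_i|e_i(t')-e_i(t)|\le\tau(t')-\tau(t).\tag{6}$$
Let $G_t=\sum_ig_ie_i(t)$, with independent standard normal $g_i$. Gaussian symmetrization [9] gives $\mathbf EZ\le\sqrt{2\pi}\,\mathbf E\max_t|G_t|$.

The Sudakov–Fernique inequality [9] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Fix the $\xi_i$, and let $t_0$ be the first point of the window. By (6), each of $\pm(G_t-G_{t_0})$ has expected maximum at most that of Brownian motion on $[0,3k]$, which is $O(\sqrt k)$. Also $\mathbf E|G_{t_0}|\le\sqrt k$. Hence $\mathbf EZ=O(\sqrt k)$.

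Changing one $\xi_i$ changes $Z$ by at most $1$. The bounded differences inequality [9] gives $\Pr[Z>\mathbf EZ+\sqrt{k\mu}]\le e^{-2\mu}$. By a union bound over windows, $\max_t|a_0(t)-c(t)/s|=O(\sqrt{k\mu})$ except with probability $\beta/2$.

**Part 2: Stage 2.** For $j<J$, each $E_j(t)$ is a partial sum of the marks of one block. Consider a uniformly random balanced sign sequence of length $B$ and an integer $1\le x\le B/2$. By the reflection principle, some partial sum reaches absolute value $x$ with probability at most
$$2\binom B{B/2+x}\Big/\binom B{B/2}=2\prod_{i=1}^x\Big(1-\frac x{B/2+i}\Big)\le2e^{-x^2/B}.$$
The last bound extends to all real $x>0$ by rounding up.

By (1) and (4), level $j$ has at most $16\cdot4^j(2+n/(sk))$ blocks. Use the threshold $x_j=\sqrt{B_j(\mu+3j+5)}$. In the two runs together, some threshold is reached with probability at most
$$64e^{-\lambda-5}\sum_{j\ge0}(4/e^3)^j\le\beta/2.$$
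Otherwise the levels $j<J$ contribute at most $\sum_j2^jx_j\le\sum_j\sqrt{2^{-j}k(\mu+3j+5)}=O(\sqrt{k\mu})$ in each run.

So with probability at least $\delta$, every range has error at most $hs+O(s\sqrt{k\mu})$. Since $n/(sk)\le2C_0\sqrt\Lambda/(\alpha\sqrt k)$, we have $\mu\le\Lambda+\ln(2C_0\sqrt\Lambda)=O(\Lambda\ln C_0)$. The error is therefore $O(\alpha n\sqrt{\ln C_0}/C_0)$, which is at most $\alpha n$ for large $C_0$. □

### B. Differentially Private Approximate Range Counting

The broker releases $\gamma^*(l,u)=\hat\gamma(l,u)+\mathrm{Lap}(b)$, which is still unbiased. One record can move $\hat\gamma$ by about $hs$. However, (3) shows that it moves the *distribution* of $\hat\gamma$ very little.

*Theorem 3.5:* Fix $s$, $h$ and $b>0$.

1) For each fixed range, releasing $\gamma^*(l,u)$ is $\epsilon$-DP with $\epsilon=\ln\big(1+(e^{s/b}-1)/s\big)$.
2) Answering $Q$ adaptively chosen ranges from one collection, with fresh noise each time, is $(Qhs/b)$-DP.

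*Proof.* For the first claim, neighboring inputs change one $\gamma_i$ by at most one. All other terms of (3) are independent of $Y_i$ and keep their laws. It thus suffices to treat $sY_i+\mathrm{Lap}(b)$.

Let the two local counts be $gs+\rho$ and $gs+\rho+1$, with $0\le\rho<s$. Let $f_0$ and $f_1$ be the Laplace densities centered at $gs$ and $(g+1)s$. The two densities to compare are
$$f_0+\frac\rho s(f_1-f_0)\qquad\text{and}\qquad f_0+\frac{\rho+1}s(f_1-f_0).$$
Both are at least $\min\{f_0,f_1\}$. They differ by $|f_1-f_0|/s\le(e^{s/b}-1)\min\{f_0,f_1\}/s$. So their ratio, in either order, is at most $e^\epsilon$.

For the second claim, describe each thinning by the set of within-block ranks that it keeps. These sets are independent and uniform on every input. We may therefore draw them in advance for an infinite sequence of blocks, together with all $\xi_i$ and $\theta_j$. The cuts are exact, so no other coins affect $\hat\gamma$. Fix these coins.

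Between neighbors, one function $c_i(t)$ changes by at most one, in the same direction for all $t$. Each of the maps $c_i\mapsto a_0$, $a_j\mapsto a_{j+1}$ and $a_J\mapsto z$ has increments in $\{0,1\}$. Hence $\hat a$ and $\hat a'$ change by at most $2^JB_J\le h$, in the same direction, and $\hat\gamma$ changes by at most $hs$. The Laplace mechanism gives the claim for fixed coins, and averaging over the coins preserves it. □

With $p=1/s$ and $\epsilon_0=s/b$, the first budget is $\ln(1+p(e^{\epsilon_0}-1))$. This is the amplification formula, going back to [10], that [1] aims for. It concerns a single answer. Answers from one collection share coins, so their joint release is covered by the second claim, and the first budget cannot simply be added up.

*Corollary 3.6:* Suppose $\lambda\le4k$ and $n\ge10h_\lambda/\alpha$. There is an unbiased $(\alpha,\delta)$-range counting of cost $O\big(k+h_\lambda/\alpha+\alpha^{-1}\log(2+\alpha U)\big)$ for which any one answer is $\frac{4\lambda}{\alpha n}$-DP. Conversely, for a range other than $[1,U]$, every $\epsilon$-DP answer that is accurate with probability $\delta$ on all inputs has $\epsilon\ge\frac\lambda{8\alpha n}$, whatever the communication.

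*Proof.* Apply the first part of Theorem 3.4 with $(\alpha/2,1-\beta/2)$. Its parameter $h=h_{\lambda+\ln2}$ lies between $h_\lambda$ and $\frac54h_\lambda$, so the condition on $n$ holds. Take $b=\alpha n/(2\lambda)$. The noise exceeds $\alpha n/2$ in absolute value with probability $e^{-\lambda}=\beta/2$, which proves accuracy. Since $h\ge\min\{k,\lambda\}\ge\lambda/4$, we have $s\le\alpha n/(8h)\le b$. Theorem 3.5 then gives $\epsilon\le(e^{s/b}-1)/s\le2/b$.

For the converse, we use the standard group privacy argument. Take two inputs of size $n$ that differ by moving $\lfloor2\alpha n\rfloor+1\le3\alpha n$ records into the range. No answer is accurate for both, so $\delta\le e^{3\alpha n\epsilon}\beta$. Since $\lambda\ge\ln6$, we have $\ln(\delta/\beta)\ge\lambda-\ln3\ge3\lambda/8$. □

## IV. Communication Lower Bounds

This section shows that Theorem 3.4 is optimal and that it needs feedback.

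We may assume that all coins form one shared string $R$. Let $\Pi$ consist of $R$ and all bits sent by nodes. We use two standard facts. First, for a random input independent of $R$, the mutual information between the input and $\Pi$ is at most the cost. Second, independent node inputs remain independent given $\Pi$, because the inputs consistent with $\Pi$ form a product set.

As in [3], we combine these facts with anti-concentration. Entropy $H$ is measured in bits.

*Lemma 4.1:* Let $X_1,\dots,X_k$ be independent bits with $\sum_iH(X_i)\ge10k/11$. For every integer $1\le r\le k/2$ and every real $y$,
$$\Pr\Big[\Big|\sum_iX_i-y\Big|\ge\sqrt{kr}/60\Big]\ge144^{-r}.$$

*Proof.* Call a bit balanced if its mean lies in $[1/4,3/4]$. Any other bit has entropy below $0.812$, so at least $k/2$ bits are balanced. Partition all bits into $r$ groups, each with at least $\lfloor k/(2r)\rfloor\ge\max\{1,k/(4r)\}$ balanced bits.

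Let $Y$ be the centered sum of one group and $\sigma^2$ its variance. Then $\sigma^2\ge\frac3{16}\max\{1,k/(4r)\}$, and $\mathbf EY^4\le3\sigma^4+\sigma^2\le9\sigma^4$. Hölder's inequality gives $\mathbf E|Y|\ge\sigma^3/(\mathbf EY^4)^{1/2}\ge\sigma/3$. Since $Y$ is centered, its positive part has mean at least $\sigma/6$. The Paley–Zygmund inequality yields
$$\Pr[Y\ge\sigma/12]\ge\frac14\cdot\frac{(\sigma/6)^2}{\sigma^2}=\frac1{144},$$
and the same holds for $-Y$.

So with probability at least $144^{-r}$, all groups deviate in a prescribed direction, by a total of at least $\frac r{12}\sqrt{3k/(64r)}\ge\sqrt{kr}/60$. Choose the direction leading from the mean away from $y$. □

*Theorem 4.2:* If $n\ge h_\lambda/\alpha$, every $(\alpha,\delta)$-range counting has cost
$$\Omega\big(k+h_\lambda/\alpha+\alpha^{-1}\log(2+\alpha U)\big).$$
For uniform protocols, the same statement holds with $h_\Lambda$ in place of $h_\lambda$.

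*Proof.* Whenever a construction below has fewer than $n$ records, node 1 holds the rest, all with value $U$.

**Part 1: The term $k$.** Give all records to a uniformly random node $I$. Let them all equal $1$ or all equal $2$, with equal probability, and query $[1,1]$. If $I$ never speaks, the estimate is inaccurate with conditional probability at least $1/2$. So $I$ speaks with probability at least $1/3$.

Until $I$ first speaks, the run agrees with the run in which every node acts as if it had no data. That run depends only on $R$. With probability at least $9/10$, node $I$ is not among its first $\lfloor k/10\rfloor$ distinct speakers. Hence at least $k/10$ bits are sent with probability at least $7/30$.

**Part 2: The universe term.** Let $m=\lfloor1/(5\alpha)\rfloor$, $w=\lfloor n/m\rfloor$ and $L=\lfloor\log((U-1)/m)\rfloor$. Then $w>2\alpha n$ and $L\ge\lfloor\log(4\alpha U)\rfloor$. For $j\le m$, node 1 holds $w$ copies of $(j-1)2^L+1+V_j$, where the $V_j$ are independent uniform $L$-bit integers.

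The leading $\ell-1$ bits of $V_j$, followed by a $1$, define a range whose count is $w$ times the $\ell$th bit $V_{j\ell}$. An accurate estimate determines this bit. By Fano's inequality with error probability $1/3$, $H(V_{j\ell}\mid\Pi,V_{j,<\ell})\le0.92$. By the chain rule, the cost is at least $0.08mL=\Omega(\alpha^{-1}\log(2+\alpha U))$.

This settles $k=1$, where $h_\lambda=h_\Lambda=1$. Let $k\ge2$ from now on.

**Part 3: A hard distribution.** Let $1\le r\le k/2$ be an integer with $\sqrt{kr}\le\alpha n$, and define
$$m=\Big\lfloor\frac{\sqrt{r/k}}{200\alpha}\Big\rfloor,\qquad w=\Big\lfloor\frac n{km}\Big\rfloor,\qquad q=144^{-r}.\tag{7}$$
If $m=0$, then $\sqrt{kr}/\alpha=O(k)$, and Part 1 already gives cost $\Omega(\sqrt{kr}/\alpha)$. Otherwise,
$$km\ge\frac{\sqrt{kr}}{400\alpha},\qquad w\cdot\frac{\sqrt{kr}}{60}>\alpha n.\tag{8}$$

Let $X$ be a uniform $k\times m$ bit matrix. For each $j$, node $i$ holds $w$ copies of $2j-1+X_{ij}$. Note that $2m<U$. *Query $j$* is the range $[2j,2j]$, whose count is $w\sum_iX_{ij}$.

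Condition on $\Pi$ and on the columns before $j$. This restricts each row separately, so the bits of column $j$ remain independent. Let $\Delta_j\ge0$ be $k$ minus the sum of their entropies under this conditioning. By the chain rule, $\sum_j\mathbf E\Delta_j=I(X;\Pi)$.

Call $j$ *hard* if $\Delta_j\le k/11$. The estimates are functions of $\Pi$. So by Lemma 4.1 and (8), a hard query is answered inaccurately with conditional probability at least $q$.

Suppose the cost is at most $km/110$. By Markov's inequality, the expected number of indices that are not hard is at most $m/10$. This has two consequences.

(a) Some query is answered inaccurately with probability at least $0.9q$.

(b) All queries are answered accurately with probability at most $1/5+(1-q)^{m/2}$.

To see (b), let $K_j$ count the hard indices up to $j$. The process
$$\mathbf 1[\text{the first }j\text{ estimates are accurate}]\cdot(1-q)^{-K_j}$$
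is a supermartingale starting at $1$. So the probability that all estimates are accurate and $K_m\ge m/2$ is at most $(1-q)^{m/2}$. By Markov's inequality, $\Pr[K_m<m/2]\le1/5$.

**Part 4: The term $h_\lambda/\alpha$.** Take $r=\lfloor\min\{\lambda,k/2\}\rfloor$, so that $h_\lambda/2\le\sqrt{kr}\le h_\lambda$. Run an odd number $c$ of independent copies of the protocol and return the median. Its failure probability is at most $(4\beta\delta)^{c/2}$.

Since $4\beta\delta\le\min\{8/9,8e^{-\lambda}\}=e^{-\Omega(\lambda)}$, an absolute constant $c$ makes this at most $e^{-6\lambda}<0.9q$. By (a), the repeated protocol costs more than $km/110$. By (8), the original one costs $\Omega(h_\lambda/\alpha)$.

**Part 5: The term $h_\Lambda/\alpha$.** Let the protocol be uniform, and put $\Gamma=1/(\alpha\sqrt k)$. If $\Gamma$ is below a large absolute constant, then $h_\Lambda=O(h_\lambda)$ and Part 4 applies.

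Otherwise take $r=\lfloor\min\{k/2,(\ln\Gamma)/10\}\rfloor$. Then $m\ge\Gamma/400$ and $q\ge\Gamma^{-1/2}$. The bound in (b) is at most $1/5+e^{-\sqrt\Gamma/800}<2/3$, so the cost exceeds
$$km/110=\Omega\big(\sqrt{k\min\{k,\ln\Gamma\}}/\alpha\big).$$
Together with Part 4, this gives $\Omega(h_\Lambda/\alpha)$. □

Without feedback, a node cannot tell which bits of its values distinguish them from the values of other nodes. We exploit this with a common prefix, as in lower bounds for the greater-than function [11].

*Theorem 4.3:* Let $h=h_\lambda$, $n\ge4h/\alpha$ and $k\le h/(400\alpha)$. The optimal cost of a one-round $(\alpha,\delta)$-range counting is
$$\Theta\Big(\frac h\alpha\log\Big(2+\frac{\alpha Uk}h\Big)\Big).$$

*Proof.*

**Part 1: Upper bound.** Run Stage 1 with $s=\lfloor\alpha n/(4h)\rfloor$, upload the samples, and return $s\sum_iY_i$. If $h=k$, the estimate is always accurate. Otherwise Hoeffding's inequality bounds the failure probability by $2e^{-32h^2/k}\le\beta$. A multiset of $T$ values can be encoded in $O(1+\psi(T))$ bits. By concavity, the cost is $O(k+k\psi(n/(sk)))$, which is the stated bound.

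**Part 2: Lower bound.** For $k=1$, use Theorem 4.2. For $k\ge2$, choose $r$ as in Part 4 of its proof and define $m,w,q$ by (7). The assumption on $k$ gives $1\le m\le h/(200\alpha k)$. As before, a constant number of parallel copies reduces the failure probability below $0.9q$.

Let $L=\lfloor\log((U-1)/m)\rfloor=\Omega(\log(2+\alpha Uk/h))$. For each $j\le m$, node $i$ holds $w$ copies of $(j-1)2^L+1+V_{ij}$, where the $V_{ij}$ are independent uniform $L$-bit integers. Let $\Pi_i$ be the message of node $i$.

Suppose the cost is at most $kmL/110$. By independence and the chain rule,
$$\sum_{j,\ell}I(V_{ij\ell};\Pi_i\mid V_{ij,<\ell},R)\le I(V_{i1},\dots,V_{im};\Pi_i\mid R)\le\mathbf E|\Pi_i|.$$
Hence some pair $(j,\ell)$ satisfies
$$\sum_iI(V_{ij\ell};\Pi_i\mid V_{ij,<\ell},R)\le k/110.\tag{9}$$

Now change the input distribution so that $V_{1j},\dots,V_{kj}$ share one uniformly random prefix $P$ of $\ell-1$ bits. All other bits stay independent and uniform. The protocol is one-round, so the joint law of $R$, the input of node $i$ and $\Pi_i$ is unchanged. Therefore (9) still holds.

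Given $P$ and $R$, the nodes are independent. Given also the messages, the bits $V_{ij\ell}$ remain independent, and the law of the $i$th bit depends only on $(P,R,\Pi_i)$. By (9) and Markov's inequality, their entropies sum to at least $10k/11$ with probability at least $0.9$.

The prefix $P$ followed by a $1$ defines a range with count $w\sum_iV_{ij\ell}$. By Lemma 4.1 and (8), its estimate is inaccurate with probability at least $0.9q$. The input and the range are independent of $R$, so this contradicts the guarantee of the protocol. The cost is therefore $\Omega(kmL)$, and (8) completes the proof. □

## V. Literature Review

**Approximate Range Counting Aggregation.** Huang, Wang, Yi and Liu [2] used samples with local ranks to estimate quantiles with $O(\sqrt k/\alpha)$ words in a flat network. The estimator of Cai and He [1] is of the same type. Huang and Yi [4] treated general range spaces through discrepancy. Sampling sorted data at a random offset, and repeated random halving, are familiar from mergeable summaries [12]. Geometrically varying level sizes appear in the sketch of Karnin, Lang and Liberty [13]. We regard Stage 1, and its $O(\sqrt{k\lambda}/\alpha)$-word guarantee, as known. The new step is Stage 2, which thins globally sorted blocks that are never collected.

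Exact selection with several parties is studied by Chen and Dumitrescu [14]. Rajagopal and Wainwright [15] use broadcast feedback to estimate one quantile from independent measurements.

**Communication Lower Bounds.** Woodruff and Zhang [3] proved the bound $\Omega(\min\{\sqrt k/\alpha,1/\alpha^2\})$ for all quantiles on a blackboard, at constant confidence. Section IV follows their use of conditional independence and anti-concentration. It adds the dependence on confidence, on the universe and on simultaneous accuracy. The additive term $k$ reflects that the distribution of records over nodes is unknown and that silence is uninformative. Ye and Fan [16] recently characterized one-round aggregation of sparse histograms, under an $\ell_1$ criterion that differs from range error.

**Differentially Private Data Aggregation.** Compression whose error has a prescribed law has been used for private federated learning [17]. Lemma 3.2 obtains a similar property for a summary of ordered data. Range queries without a trusted collector are studied in the local model [18], which protects against a stronger adversary than ours.

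## VI. Conclusion

This paper determines, up to constant factors and in the stated parameter range, the number of bits needed for range counting over a flat network with broadcast feedback. The optimal estimator is unbiased and pays the word length only $O(1/\alpha)$ times. For $\lambda\le4k$ it also supports one answer with an order-optimal privacy budget. The results are theoretical and leave the pricing question of [1] untouched. We have not determined the optimal cost when feedback is charged once per recipient, or the least number of rounds that attains the optimal cost.
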